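# Sharp Accuracy Exponents for Angle-Based Localization of Dense Planar Formations Under Persistent DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a dense, regularly triangulated planar formation can be localized from noisy angles when a denial-of-service (DoS) attack permanently jams part of the plane. For any well-separated set of leaders, the optimal error of each follower away from the leaders and the boundary is expressed, up to logarithmic factors, by the Green function of the unjammed region. First, for small bounded noise, a convex program attains this error, and a matching lower bound holds for all feedback schemes that deform the formation by no more than a given amount. Second, for Gaussian noise that is only polylogarithmically small in the number $n$ of agents, an optimal estimator is obtained by gluing the measured triangles into a Riemann surface. When the leaders line closed curves, the Gaussian error at $z$ is $n^{-\omega(z)/2}$ up to logarithmic factors, where $\omega$ is the harmonic measure of the curves. Hence, jamming a short segment inside a ring of leaders worsens the exponent throughout the enclosed region, even if localizability is maintained. The number of leaders needed for full accuracy in an interior region is logarithmic, with a sharp constant given by a condenser capacity.

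**Keywords:** Network localization; formation control; angle rigidity; denial-of-service attacks; fundamental limits; harmonic measure.

## 1. Introduction

Inter-agent angles can be measured without range sensors or a shared compass, which makes them attractive for formation control and network localization. Angle rigidity theory describes when they determine a formation [2,3], and graphical conditions for localizability are available in [4,5]. Triangular angle rigidity turns the constraints into linear equations [6], which led to simultaneous localization and formation control from angles and communication [7]. Known self-displacements provide further information [8]. With exact measurements, two leaders localize a triangularly rigid network of any size.

DoS attacks remove some of these measurements. Following the duration-based attack model of [9], Le-Phan, Lyu and Xie [1] introduced the all-or-nothing triangle integrity protocol (ANTIP) and separated localizability-maintained from localizability-broken attacks. They proved convergence with exact measurements when the duration of the second kind is limited, using a perturbation to leave degenerate configurations. Attacks of the first kind may last forever.

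With noisy sensors, the relevant question is how much accuracy such an attack removes, and where. For relative position measurements, the growth of errors with network size is well understood [10,11]. For angles, the usual quantitative index is a single rigidity eigenvalue [1,12]. It does not give the error of an individual agent, nor does it show whether another algorithm could do better.

This paper answers these questions for regularly triangulated networks with spacing $h$ of order $n^{-1/2}$ in a fixed region. The results are asymptotic, hold up to logarithmic factors, and concern followers that are not too close to a leader or to the boundary. The contributions are the following.

1. For bounded noise, the optimal error of each follower is determined for every well-separated leader set (Theorem 1). The lower bound covers centralized nonlinear feedback schemes with a given allowance for probing motions. The noise and $h$ must be small, but no relation between them is required.
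2. The same formula is proved for static networks with Gaussian noise whose standard deviation is an inverse power of $\log n$, at most of order $(\log n)^{-2}$ (Theorem 2). The measurement model is not linearized.
3. For leaders along closed curves, the error exponent equals a harmonic measure (Theorem 3). A localizability-maintained attack on $O(\sqrt n)$ links can therefore cost a power of $n$ everywhere inside a ring of leaders. The optimal trade-off between the number of leaders and the accuracy in an interior region is also found (Theorem 4).

The mechanism is that a holomorphic displacement changes the angles of a small triangle only by $O(h)$. The leaders' information thus spreads by analytic continuation, and a jammed set is a place where the displacement may be singular.

Several ingredients are known in other fields. The triangular constraint is the discrete Cauchy–Riemann equation of least squares conformal maps [13], and conformal soft modes occur in metamaterials [14]. Harmonic measure governs the stability of analytic continuation through the two-constants theorem [15]. Blaschke products and capacity are classical in optimal recovery [16,17], and noisy finite samples are treated in Hilbert spaces in [18]. The balanced sets used below are a variant of weighted Fekete sets [19]. Removing bias with imaginary noise is due to Stefanski [20], and random Beltrami equations are studied in [21,22].

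Section 2 collects the background, and Section 3 states the problems. Sections 4 and 5 treat bounded and Gaussian noise. Section 6 studies jamming and leader placement, Section 7 gives examples, and Section 8 concludes.

**Notation:** The plane is identified with $\mathbb C$, with imaginary unit $\mathrm i$ and Wirtinger derivatives $\partial,\bar\partial$. For a domain $\Omega$, let $\Omega_r=\{z\in\Omega:\operatorname{dist}(z,\partial\Omega)>r\}$. Integrals without a stated measure are area integrals, and $\|\cdot\|_s$ is the $L^s$ norm.

The small parameters are the spacing $h>0$, the noise level $\nu>0$, and the probing budget $\theta\ge0$. Fix any $\kappa\ge3$ and put
$$\rho=\max\{h,\nu,\theta\},\qquad \Lambda=\log(1/\rho),\qquad \delta=\Lambda^{-\kappa}.$$
Constants $c,C>0$ depend only on $\kappa$ and on the fixed data $\Omega,D,c_0,K$ introduced below. We write $X\lesssim Y$ if $X\le C\Lambda^CY$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. All statements are for sufficiently small $\rho$.

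## 2. Preliminaries and Background

### 2.1 Triangular Angle Constraints in Complex Form

For a configuration $p\in\mathbb C^n$, let $\alpha_{kij}=\arg\frac{p_j-p_i}{p_k-p_i}$. The angle-induced linear form [6] of a triangle $T$ with vertices $i,j,k$ is
$$f_T(\alpha,q)=\sin\alpha_{jki}\,(q_i-q_k)-\sin\alpha_{ijk}\,e^{-\mathrm i\alpha_{kij}}(q_i-q_j).$$
It is complex-linear in $q$ and vanishes on constants. For $\alpha=\alpha(p)$, the law of sines gives
$$f_T(\alpha,p)=0,\qquad |f_T(\alpha,\bar p)|=2|\sin\alpha_{ijk}\sin\alpha_{kij}|\,|p_i-p_j|. \tag{1}$$
It also shows that the coefficient of each vertex has the same modulus as the sine of the angle at that vertex. Changing each angle by at most $\nu$ changes $f_T(\alpha,q)$ by at most $C\nu\operatorname{diam}\{q_i,q_j,q_k\}$.

### 2.2 Jamming Attacks and the Surviving Network

The formation occupies a region $\Omega^0$. A *jamming attack* permanently blocks every link that meets a closed set $J$. ANTIP then deactivates every triangle with a blocked side. Agents in $J$ are discarded. Let $\Omega=\Omega^0\setminus J$, and let $\mathcal T$ be the set of surviving triangles. The case $J=\emptyset$ is allowed.

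**Assumption 1.** $\Omega$ is a bounded connected open set. Its boundary is a finite disjoint union of smooth Jordan curves and closed line segments, called slits.

**Assumption 2.** For a constant $c_0\in(0,1)$, the agents lie in $\Omega$ and are at least $c_0h$ apart. Each $T\in\mathcal T$, as a closed triangle, lies in $\Omega$ and has sides at most $h$ and interior angles at least $c_0$. A known subfamily $\mathcal T_0$ is an edge-to-edge triangulation that covers $\Omega_{h/c_0}$ and has every agent of that set as a vertex.

Thus $n$ and $|\mathcal T|$ are of order $h^{-2}$, and each agent has boundedly many neighbors. All algorithms know a closed disc $D$ containing the unit neighborhood of $\Omega$. The leaders know their positions exactly, and $A$ denotes the set of these positions. Throughout, Assumptions 1 and 2 hold and $A\subset\Omega_\delta$. A follower $i$ is *clear* if $p_i\in\Omega_\delta$ and $\operatorname{dist}(p_i,A)\ge\delta$.

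The next assumption is used only where it is cited.

**Assumption 3.** There are at least two leaders, and $A$ is $\delta$-separated, i.e., its points are at least $\delta$ apart.

### 2.3 Green Potentials of the Leaders

Let $G$ be the Green function of $\Omega$, normalized so that $G(z,a)+\log|z-a|$ is harmonic. It is symmetric, and $0<G(z,a)\le\log(\operatorname{diam}\Omega/|z-a|)$. For a finite set $S$, define
$$U_S(z)=\sum_{a\in S}G(z,a).$$

**Definition 1 (Balanced set).** A set $S\subseteq A$ is *balanced* if $U_{S\setminus\{a\}}(a)\le\Lambda$ for all $a\in S$, and $U_S(a)\ge\Lambda$ for all $a\in A\setminus S$.

**Lemma 1.** *Every leader set has a balanced subset.*

**Proof.** Maximize $\Lambda|S|-\sum_{\{a,b\}\subseteq S}G(a,b)$ over $S\subseteq A$, where the sum is over pairs of distinct points. The two conditions say that removing or adding one point does not increase this quantity. ∎

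**Lemma 2.** *Let $S\subset\Omega_\delta$ have at most $\delta^{-3}$ points. There is a holomorphic function $B_S$ on $\Omega$ such that*
$$c\operatorname{dist}(z,\partial\Omega)^Ce^{-U_S(z)}\le|B_S(z)|\le Ce^{-U_S(z)},\qquad |B_S'|+|B_S''|\lesssim1 .$$
*Moreover, $U_S(z)\lesssim\operatorname{dist}(z,\partial\Omega)^{1/2}$ on $\Omega\setminus\Omega_{\delta/8}$.*

**Proof.** See Appendix A. ∎

By the last bound, we can fix $\eta=\Lambda^{-C}<\delta/16$ such that $U_S\le1$ on $\partial\Omega_{2\eta}$ for all these sets $S$. By Assumption 1, $\partial\Omega_{2\eta}$ has length at most $C$, and any two points of $\Omega_\eta$ are joined in $\Omega_\eta$ by a path of length at most $C$. Since $h\le e^{-\Lambda}$, we have $h\ll\eta$.

Call $S\subset\Omega_\delta$ *sparse* if it is $\delta$-separated and $e^{-U_{S\setminus\{a\}}(a)}\gtrsim\rho$ for all $a\in S$. Under Assumption 3, balanced sets are sparse.

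**Lemma 3.** *Let $S$ be sparse. Let $g$ be holomorphic on $\Omega_\eta$, with $|g|\lesssim M$ on $\Omega_\eta$ and $|g|\lesssim M\rho$ on $S$. Then $|g(z)|\lesssim Me^{-U_S(z)}$ for every $z\in\Omega_\delta$ with $\operatorname{dist}(z,S)\ge\delta$.*

**Proof.** Separation gives $|S|\le C\delta^{-2}$, so Lemma 2 applies. The zeros of $B=B_S$ are the points of $S$, and they are simple. The residue theorem gives
$$\frac{g(z)}{B(z)}=\frac1{2\pi\mathrm i}\oint_{\partial\Omega_{2\eta}}\frac{g(\zeta)\,d\zeta}{B(\zeta)(\zeta-z)}+\sum_{a\in S}\frac{g(a)}{B'(a)(z-a)}.$$
On the contour, $|B|\gtrsim1$. Since $e^{-G(\zeta,a)}\ge c|\zeta-a|$, we also have $|B'(a)|\gtrsim e^{-U_{S\setminus\{a\}}(a)}\gtrsim\rho$. The right-hand side is therefore $\lesssim M$ in modulus. ∎

### 2.4 Cauchy and Beurling Transforms

The following facts are from [23, Chs. 4–5]. For compactly supported $y\in L^s$ with $s>2$, the Cauchy transform $\mathcal Cy(z)=\frac1\pi\int\frac{y(\zeta)}{z-\zeta}$ satisfies $\bar\partial\mathcal Cy=y$ and $\partial\mathcal Cy=\mathcal Hy$. The Beurling transform $\mathcal H$ is symmetric for the bilinear pairing $\int y_1y_2$, and
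$$\|\mathcal H\|_{L^s\to L^s}\le C\max\{s,s/(s-1)\},\qquad 1<s<\infty. \tag{2}$$
In particular, $\|\partial v\|_4\le C\|\bar\partial v\|_4$ for compactly supported Lipschitz functions $v$.

Suppose that $\mu$ has compact support and $\|\mu\|_\infty\|\mathcal H\|_{L^s\to L^s}<1$ for some $s>2$. Then
$$F(z)=z+\mathcal Cy(z),\qquad y=(I-\mu\mathcal H)^{-1}\mu, \tag{3}$$
is a homeomorphism of $\mathbb C$ that solves the Beltrami equation $\bar\partial F=\mu\,\partial F$.

## 3. Problem Formulation

The followers obey $\dot p_i=u_i$, with inputs known exactly in the global frame. The leaders' common translation is known and is subtracted, so the leaders are at rest. A *scheme* is any causal deterministic rule, with a well-posed closed loop, that computes the inputs and the estimates $\hat p_i$ from all measured angles of $\mathcal T$. It may be centralized.

A scheme has *probing budget* $\theta$ if, in its noise-free run from $p$, every angle of $\mathcal T$ stays within $\theta$ of its initial value and every side stays at least $c_0h/2$ long. When $p$ is the target formation, $\theta$ bounds the deformation that the scheme introduces in order to learn. A static network has $\theta=0$.

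**Problem 1 (Bounded noise).** The angles can be measured at all times, with arbitrary errors of size at most $\nu$. Find the optimal error of each clear follower over all schemes with probing budget $\theta$.

**Problem 2 (Gaussian noise).** The network is static. Each angle of each $T\in\mathcal T$ is measured once, with an independent $N(0,\sigma^2)$ error, where $\sigma$ is known and $\Lambda^{-\kappa}\le\sigma\le\Lambda^{-2}$. Find the optimal error of each clear follower over all estimators. In this problem, we set $\theta=0$ and $\nu=\rho=h$ in all formulas.

Gaussian sensors of any fixed variance fall under Problem 2 after averaging $O(\log^4n)$ readings.

A configuration $p'=p+w$ is *close* to $p$ if $w$ vanishes at the leaders, $|w_j|\le1/\Lambda$ for all $j$, and $|w_j-w_k|\le|p_j-p_k|/\Lambda$ on every side of $\mathcal T$. It is thus essentially as regular as $p$. The same links are blocked in both configurations.

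**Definition 2 (Optimal error).** For a follower $i$, we write $\mathcal E_i\approx E$ if both of the following hold.

- $\mathcal E_i\lesssim E$: the estimator constructed below, which uses neither the followers' positions nor $\Omega$, has $|\hat p_i-p_i|\lesssim E$. This is required for every admissible noise in Problem 1, and with probability at least $1-h$ in Problem 2.
- $\mathcal E_i\gtrsim E$: there is a close configuration $p'$ such that no method does better on both $p$ and $p'$. In Problem 1, every scheme with budget $\theta$ has a run from $p$ and a run from $p'$ such that, at each time, one of them has error $\gtrsim E$ at $i$. In Problem 2, every estimator has error $\gtrsim E$ at $i$ with probability at least $1/4$ under $p$ or under $p'$.

## 4. Optimal Accuracy Under Bounded Noise

This section solves Problem 1. We first construct an undetectable displacement, and then an estimator whose error matches it.

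### 4.1 Lower Bound for All Feedback Schemes

**Lemma 4.** *Let $B$ be holomorphic on $\Omega$ with $|B|+|B'|+|B''|\lesssim1$. Suppose that $|B(a)|\lesssim\rho$ and $|B(a)-B(a')|\lesssim\rho|a-a'|$ for all $a,a'\in A$. Then every clear follower satisfies*
$$\mathcal E_i\gtrsim\nu+\frac\nu\rho|B(p_i)|.$$

**Proof.** Set $\psi=B$ on $A$ and $\psi(p_i)=-\rho e^{\mathrm i\arg B(p_i)}$, with $\arg0=0$. Since $i$ is clear, $\psi$ has Lipschitz constant $\lesssim\rho$. Extend its real and imaginary parts to the plane without increasing their Lipschitz constants. Choose $1\le M\lesssim1$ that bounds $|B|$, $|B'|$, $|B''|$, $|\psi|/\rho$ and $\operatorname{Lip}(\psi)/\rho$ on $\Omega$. Define
$$w=\frac{\nu}{\rho M\Lambda^2}(B-\psi),\qquad w_j=w(p_j).$$
Then $w$ vanishes on $A$, and $|w_i|\gtrsim(\nu/\rho)(|B(p_i)|+\rho)$.

Let $e=p_k-p_j$ be a side of $T\in\mathcal T$, and write $\Delta_ew=w_k-w_j$. Since $T\subset\Omega$ and $h\le\rho$, Taylor's formula gives
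$$\Delta_ew=\beta_Te+O(\nu h/\Lambda^2),\qquad|\beta_T|\le\frac{\nu}{\rho\Lambda^2}\le\Lambda^{-2}, \tag{4}$$
with the same $\beta_T$ for all three sides. Hence $p'=p+w$ is close to $p$.

Let $p(t)$ be the noise-free run of a scheme from $p$, with side vectors $e(t)$. By the budget and the law of sines, the three ratios $e/e(t)$ of a triangle are bounded and differ by $O(\theta)$. By (4) and $\theta\le\rho$, the three numbers $\Delta_ew/e(t)$ are $O(\Lambda^{-2})$ and differ by $O(\nu/\Lambda^2)$. Adding $w$ rotates the side $e(t)$ by $\operatorname{Im}\log(1+\Delta_ew/e(t))$. Therefore,
$$\|\alpha(p(t)+w)-\alpha(p(t))\|_\infty\le C\nu/\Lambda^2\le\nu\qquad\text{for all }t. \tag{5}$$

Start the scheme from $p'$ with the noise $\alpha(p(t))-\alpha(p(t)+w)$, which is admissible by (5). Its trajectory is $p(t)+w$, because along this trajectory it receives the same data and applies the same inputs as before. The estimates in the two runs agree, while the positions of follower $i$ differ by $w_i$. One of the two errors is at least $|w_i|/2$. ∎

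### 4.2 A Convex Estimator Attaining the Bound

Color the agents with $N\le C$ colors so that the vertices of each triangle have distinct colors. In pose $k\in\{1,\dots,N\}$, the followers of color $k$ are shifted by $c_1\theta h$ along the real axis, and they return afterwards. Let $d^k\in\mathbb C^n$ be this displacement, and let $d^0=0$. For a small constant $c_1$, these motions respect the budget $\theta$.

Let $\hat\alpha^k$ be one measurement of $\alpha^k=\alpha(p+d^k)$. The estimate $\hat p$ is any solution of the convex program
$$\min_{q\in D^n}\ \max_{0\le k\le N,\ T\in\mathcal T}|f_T(\hat\alpha^k,q+d^k)|\quad\text{subject to }q_j=p_j\text{ for all leaders }j. \tag{6}$$

**Lemma 5.** *Suppose that two leaders are at least $\delta$ apart, and let $S\subseteq A$ be sparse. Then every clear follower satisfies*
$$\mathcal E_i\lesssim\nu+\frac\nu\rho e^{-U_S(p_i)}.$$

**Proof.** Let $w=\hat p-p$, extended affinely over each triangle of $\mathcal T_0$. Then $|w|\le C$ and $w=0$ on $A$. Write $w=\beta_Tz+\gamma_T\bar z+\text{const}$ on $T$. The argument has three parts.

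• **Part 1:** Gradient bounds.

The point $q=p$ is feasible in (6) and has cost at most $C\nu h$. By linearity, $|f_T(\hat\alpha^k,w)|\le C\nu h$, so
$$|f_T(\alpha^k,w)|\le C\nu h(1+|\beta_T|+|\gamma_T|). \tag{7}$$
For $k=0$, the left side is at least $ch|\gamma_T|$ by (1). As $\nu$ is small, $|\gamma_T|\le C\nu(1+|\beta_T|)$.

If $T$ has a follower of color $k$, then
$$f_T(\alpha^k,w)=-\beta_Tf_T(\alpha^k,d^k)+\gamma_Tf_T(\alpha^k,\bar p).$$
Exactly one vertex of $T$ moves in this pose, so $|f_T(\alpha^k,d^k)|\ge c\theta h$. If $T$ has no follower, then $\beta_T=0$. With (7), we obtain
$$|\bar\partial w|+\theta|\partial w|\le C\nu(1+|\partial w|). \tag{8}$$

Let $0\le\chi\le1$ equal one on $\Omega_{\eta/2}$ and vanish outside $\Omega_{\eta/4}$, with $|\nabla\chi|\le C/\eta$. Applying the $L^4$ inequality of Section 2.4 to $\chi w$ gives
$$\|\chi\partial w\|_4\le C\nu(1+\|\chi\partial w\|_4)+C/\eta .$$
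Thus $\|\chi\partial w\|_4\lesssim1$. Using (8) again, we have on $\Omega_{\eta/2}$
$$\|\bar\partial w\|_4\lesssim\nu,\qquad\|\partial w\|_4\lesssim\frac{\nu}{\max\{\nu,\theta\}}. \tag{9}$$

• **Part 2:** The holomorphic part of the error.

Let $v=\mathcal C(\mathbf 1_{\Omega_{\eta/2}}\bar\partial w)$. Hölder's inequality and (9) give $|v|\lesssim\nu$. The function $g=w-v$ is holomorphic on $\Omega_{\eta/2}$, and $|g|\lesssim\nu$ on $A$.

For $z\in\Omega_\eta$, take a smooth radial bump $\varphi$ of integral one, supported within $\eta/4$ of $z$, whose derivatives of order at most two are $\lesssim1$. The mean value property and integration by parts yield
$$g'(z)=\int\varphi\,\partial w+\int v\,\partial\varphi,\qquad g''(z)=-\int\partial w\,\partial\varphi-\int v\,\partial^2\varphi .$$
By (9), the first identity gives $|g'|\lesssim\nu/\max\{\nu,\theta\}$ on $\Omega_\eta$.

If $T$ and $T'$ share a side $e$, continuity of $w$ gives $\beta_Te+\gamma_T\bar e=\beta_{T'}e+\gamma_{T'}\bar e$. Hence $|\beta_T-\beta_{T'}|=|\gamma_T-\gamma_{T'}|$. Applying Green's formula on each triangle that meets the support of $\varphi$, we obtain
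$$\Big|\int\partial w\,\partial\varphi\Big|\le\|\varphi\|_\infty\sum_eh\,|\beta_T-\beta_{T'}|\lesssim\frac1h\int_{\Omega_{\eta/2}}|\bar\partial w|\lesssim\frac\nu h .$$
Consequently, $|g''|\lesssim\nu/h$ on $\Omega_\eta$.

• **Part 3:** Continuation from the leaders.

We claim that $|g|\lesssim\nu/\rho$ on $\Omega_\eta$. If $\rho=\max\{\nu,\theta\}$, integrate $g'$ from a leader. Otherwise $\rho=h$, and integrating $g''$ twice from a leader $a$ gives $|g(z)-g'(a)(z-a)|\lesssim\nu/h$. Choose $a$ with another leader at distance at least $\delta$. Evaluating there shows that $|g'(a)|\lesssim\nu/h$, which proves the claim.

Lemma 3 with $M=\nu/\rho$ now gives $|g(p_i)|\lesssim(\nu/\rho)e^{-U_S(p_i)}$. Since $w=g+v$, the result follows. ∎

**Theorem 1.** *Consider Problem 1 under Assumptions 1–3, and let $S\subseteq A$ be balanced. Then every clear follower has optimal error*
$$\mathcal E_i\approx\nu+\frac{\nu}{\max\{h,\nu,\theta\}}\exp\Big(-\sum_{a\in S}G(p_i,a)\Big). \tag{10}$$

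**Proof.** The upper bound is Lemma 5. For the lower bound, $B_S$ vanishes on $S$ and satisfies $|B_S|\le C\rho$ on $A\setminus S$. By separation, its Lipschitz constant on $A$ is at most $C\rho/\delta$. Lemmas 2 and 4 complete the proof. ∎

**Remark 1 (Formation tracking).** The two runs in Lemma 4 differ by $w$ at all times. If $p$ is the target formation, the lower bound therefore also applies to the tracking error. Conversely, moving follower $i$ by $p_i^*-\hat p_i$ brings it to a target $p_i^*$ with exactly its localization error. By (10), probing matters only when $\theta$ exceeds both $h$ and $\nu$. A perturbation that vanishes with the measured angle errors, as in [1], spends no budget at the target.

## 5. Optimal Accuracy Under Gaussian Noise

This section solves Problem 2. The difficulty is that triangle shapes are nonlinear in the angles. Direct substitution creates a bias of order $\sigma^2$, which is far larger than the desired accuracy.

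The estimator first adds imaginary noise. For each measured angle $\hat\alpha$, it draws an independent $\xi'\sim N(0,\sigma^2)$ and sets $\tilde\alpha=\hat\alpha+\mathrm i\xi'$. For $T\in\mathcal T_0$ with vertices $i,j,k$, it computes
$$\tilde\tau_T=e^{\mathrm i\tilde\alpha_{kij}}\frac{\sin\tilde\alpha_{jki}}{\sin\tilde\alpha_{ijk}}.$$
Without noise, this equals $\tau_T=(p_j-p_i)/(p_k-p_i)$. The *model triangle* of $T$ has its vertices $i,k,j$ at $0,1,\tilde\tau_T$. The model triangles are glued affinely along common sides. A function on the glued surface is called holomorphic if it is continuous, and holomorphic inside each model triangle.

The estimator selects any holomorphic $\Phi$ such that
$$\Phi\text{ takes values in }D,\qquad|\Phi(j)-p_j|\le h\ \text{ for all leaders }j, \tag{11}$$
and outputs $\hat p_i=\Phi(i)$. If the construction fails, it outputs zero.

For the analysis, identify the glued surface with $X=\bigcup_{T\in\mathcal T_0}T$ by barycentric coordinates.

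**Lemma 6.** *In Problem 2, with probability at least $1-h$, every model triangle has the same orientation as the true one, and there is a homeomorphism $F$ of $\mathbb C$ with the following properties. Its restriction to $X$ is holomorphic on the glued surface, $|F(p_j)-p_j|\le h$ for all agents, and $|F(z)-z|\le Ch$ on $X$.*

**Proof.** The argument has three parts.

• **Part 1:** An unbiased Beltrami solution.

The errors $\xi=\tilde\alpha-\alpha$ are independent, rotation-invariant complex Gaussians. With probability at least $1-Ch^6$, all of them satisfy $|\xi|\le4\sigma\sqrt\Lambda\le4\Lambda^{-3/2}$. Condition on their moduli within this event. Their phases remain independent and uniform.

Put $e=p_k-p_i$ and $x=(z-p_i)/e$. The affine map from $T$ to its model triangle is $(x+m_T\bar x)/(1+m_T)$, and its Beltrami coefficient is $\mu_T$, where
$$m_T=\frac{\tau_T-\tilde\tau_T}{\tilde\tau_T-\bar\tau_T},\qquad\mu_T=m_T\frac e{\bar e}.$$
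Thus $\mu_T$ is a holomorphic function of the three errors of $T$. It vanishes when they do, and $|\mu_T|\le C\Lambda^{-3/2}$. In particular, the affine map preserves orientation.

Let $\mu=\sum_T\mu_T\mathbf 1_T$, and define $F$ by (3). On each $T$, it solves the same Beltrami equation as this affine map, so it is holomorphic on the glued surface. By (2) with $s=\Lambda$, the operator $\mu\mathcal H$ has norm at most $C\Lambda^{-1/2}\le1/2$ on $L^\Lambda$. Therefore,
$$\|y\|_\Lambda+\|\mathcal Hy\|_\Lambda\le1,\qquad\|\partial F\|_{L^\Lambda(X)}\le C. \tag{12}$$
The Neumann series in (3) converges uniformly on the polydisc $|\xi|\le5\Lambda^{-3/2}$. Hence $F(z)$ is holomorphic in the errors, and it equals $z$ when they vanish. By the mean value property, its average over the phases is exactly $z$.

• **Part 2:** Sensitivity to the phases.

Fix $z\in\Omega$, and let $k_z(\zeta)=\mathbf 1_X(\zeta)/(\pi(z-\zeta))$. Differentiating $y=\mu(1+\mathcal Hy)$ and using the symmetry of $\mathcal H$ gives
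$$\frac{\partial F(z)}{\partial\mu_T}=\int k_z\,(I-\mu\mathcal H)^{-1}(\mathbf 1_T\,\partial F)=\int_T\Psi\,\partial F,\qquad\Psi=(I-\mathcal H\mu)^{-1}k_z .$$
For $r=2-1/\Lambda$, direct integration gives $\|k_z\|_r\le C\sqrt\Lambda$. By (2), $\|\Psi\|_r\le C\sqrt\Lambda$.

Define $t\in(1,2)$ by $1/t=1/r+1/\Lambda=1/2+O(1/\Lambda)$. The $\ell^2$ norm is at most the $\ell^t$ norm, and each triangle has area at most $h^2$. Hölder's inequality and (12) thus give
$$\Big(\sum_T\Big|\int_T\Psi\,\partial F\Big|^2\Big)^{1/2}\le h^{2(1-1/t)}\|\Psi\,\partial F\|_{L^t(X)}\le Ch\sqrt\Lambda,$$
where we used $h^{-1/\Lambda}\le C$. Each phase affects only one $\mu_T$, with derivative at most $C\Lambda^{-3/2}$. Hence $F(z)$ is a $(Ch/\Lambda)$-Lipschitz function of the vector of phases, in the Euclidean norm.

• **Part 3:** Concentration.

A uniform phase is a Lipschitz image of a standard normal variable. A real $L$-Lipschitz function of independent standard normal variables deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2L^2)}$ [24, Thm. 5.6]. Therefore,
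$$\Pr\{|F(z)-z|>h\}\le4e^{-c\Lambda^2}.$$
A union bound over the $O(h^{-2})$ agents gives the estimate at the agents. By (12) and Morrey's inequality, $\mathcal Cy$ oscillates by at most $Ch^{1-2/\Lambda}\le Ch$ on each triangle. This gives the estimate on $X$. ∎

**Theorem 2.** *The conclusions of Lemmas 4 and 5 hold for Problem 2, with $\nu=\rho=h$. In particular, under Assumptions 1–3 and for any balanced $S\subseteq A$, every clear follower has optimal error*
$$\mathcal E_i\approx n^{-1/2}+\exp\Big(-\sum_{a\in S}G(p_i,a)\Big). \tag{13}$$

**Proof.** For the lower bound, multiply the displacement $w$ of Lemma 4 by $\sigma\gtrsim1$. As in (5), each angle changes by at most $C\sigma h/\Lambda^2$. There are $O(h^{-2})$ angles, so the two mean vectors are at Euclidean distance at most $\sigma$. The two laws of the data are then at total variation distance at most $1/2$. An estimate cannot be at distance less than $|p_i'-p_i|/2$ from both $p_i$ and $p_i'$. Under one of the two laws, it therefore errs by at least this amount with probability at least $1/4$.

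For the upper bound, let $S\subseteq A$ be sparse and work on the event of Lemma 6. Then $F$ satisfies (11), so the estimator finds some $\Phi$. Put
$$g=(\Phi-F)\circ F^{-1}.$$
Two adjacent model triangles can be placed on opposite sides of their common side by a similarity. In this chart, $\Phi$ and $F$ are holomorphic by Morera's theorem. Hence $g$ is holomorphic on $F(\operatorname{int}X)$ away from the images of the vertices, and these are removable by continuity.

For $z\in\Omega_\eta$, the closed disc of radius $\eta/2$ about $z$ lies in $\operatorname{int}X$. Since $F$ moves its boundary by at most $Ch$, the image of that circle winds once around $z$. Thus $\Omega_\eta\subset F(\operatorname{int}X)$.

We have $|g|\le C$, so $|g'|\lesssim1$ on $\Omega_{2\eta}$. For $a\in A$, both $|g(F(a))|\le2h$ and $|F(a)-a|\le h$ hold. Hence $|g(a)|\lesssim h$, and Lemma 3 with $M=1$ gives
$$|\hat p_i-p_i|\le|g(F(p_i))|+h\lesssim e^{-U_S(p_i)}+h .$$
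Formula (13) follows as in Theorem 1. ∎

## 6. Effect of Jamming and the Number of Leaders

The results of this section hold for both problems, since they use the measurement model only through Lemmas 4 and 5.

Let $K\subset\Omega$ be a fixed finite union of disjoint smooth Jordan curves. Its *harmonic measure* $\omega$ is the continuous function that equals $1$ on $K$, equals $0$ on $\partial\Omega$, and is harmonic on $\Omega\setminus K$. Equivalently, $\omega(z)$ is the probability that Brownian motion from $z$ reaches $K$ before the jammed set or the edge of the formation. Let $\hat K=\{\omega=1\}$, a compact subset of $\Omega$.

The measure $\lambda=-\Delta\omega/(2\pi)$ is supported on $K$, and
$$\omega(z)=\int G(z,a)\,d\lambda(a). \tag{14}$$
Its total mass is the *condenser capacity* $\operatorname{cap}(K)$.

**Lemma 7.** *For $0<t\le\Lambda$, there is a set $Z_t\subset K$ of at most $t\operatorname{cap}(K)$ points with the following property. Any set $S$ obtained by moving each point by at most $\delta$ is sparse and satisfies*
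$$U_S(z)\ge t\omega(z)-C\log\Lambda\qquad\text{for all }z\in\Omega,$$
$$U_S(z)\le t\omega(z)+C\log\Lambda\qquad\text{if }\operatorname{dist}(z,S)\ge\delta .$$

**Proof.** See Appendix B. ∎

### 6.1 Harmonic Measure as the Error Exponent

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that all leaders lie within $\delta$ of $\hat K$. Whatever their number and spacing, every clear follower satisfies $\mathcal E_i\gtrsim\nu\rho^{\,\omega(p_i)-1}$. If also every point of $K$ is within $\delta$ of a leader, then*
$$\mathcal E_i\approx\nu\rho^{\,\omega(p_i)-1}\ \text{ in Problem 1},\qquad\mathcal E_i\approx n^{-\omega(p_i)/2}\ \text{ in Problem 2}.$$

**Proof.** Let $B=B_{Z_\Lambda}$. Within $3\delta$ of $\hat K$, we have $\omega\ge1-C\delta$, so Lemmas 2 and 7 give $|B|\lesssim\rho$ there. By Cauchy's estimate, $|B'|\lesssim\rho$ within $2\delta$ of $\hat K$. The Lipschitz condition of Lemma 4 follows from the derivative bound for leaders at most $\delta$ apart, and from the bound on $|B|$ for the other pairs.

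If $\operatorname{dist}(p_i,Z_\Lambda)\ge\delta$, then $|B(p_i)|\gtrsim\rho^{\,\omega(p_i)}$, and Lemma 4 gives the lower bound. Otherwise $\rho^{\,\omega(p_i)}\le C\rho$, and the term $\nu$ in Lemma 4 suffices.

For the upper bound, move each point of $Z_\Lambda$ to a leader within $\delta$. The resulting set $S$ is sparse, and $e^{-U_S(p_i)}\lesssim\rho^{\,\omega(p_i)}$. Lemma 5 and $\omega\le1$ complete the proof. ∎

**Corollary 1 (Cost of jamming).** *Let the attack-free network satisfy Assumptions 1 and 2 in $\Omega^0$. Let $K$ be one smooth Jordan curve whose closed interior lies in $\Omega^0$. Suppose that all leaders lie within $\delta$ of $K$ and that every point of $K$ is within $\delta$ of a leader. Without attacks, $\mathcal E_i\approx\nu$ for all clear followers inside $K$.*

*If a fixed segment or closed disc $J$ inside $K$ is jammed, these errors become $\approx\nu\rho^{-(1-\omega(p_i))}$, where $0<\omega<1$ at every point between $K$ and $J$. Adding leaders along $K$ does not improve the exponent.*

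**Proof.** Without attacks, $\omega=1$ inside $K$. For $h<\operatorname{diam}J$, ANTIP removes exactly the triangles that meet $J$. Assumptions 1 and 2 therefore hold in $\Omega^0\setminus J$. Between $K$ and $J$, the strong maximum principle gives $0<\omega<1$. Apply Theorem 3 before and after the attack. ∎

### 6.2 Optimal Number and Placement of Leaders

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. Let $2\le m\le\Lambda\operatorname{cap}(K)$, and put*
$$E(m)=\frac\nu\rho\exp\Big(-\frac m{\operatorname{cap}(K)}\Big).$$

- *For every choice of $m$ leaders in $\Omega_\delta$, some clear follower within $\delta$ of $K$ has $\mathcal E_i\gtrsim E(m)$.*
- *There is a choice of at most $m$ leaders for which every clear follower within $\delta$ of $\hat K$ has $\mathcal E_i\lesssim E(m)$.*

**Proof.** By (14), $\int U_A\,d\lambda=\sum_{a\in A}\omega(a)\le m$. The part of $K$ within $2\delta$ of $A$ has $\lambda$-mass at most $Cm\delta$. Since $m^2\delta\le C$, some point $z\in K$ outside this part satisfies
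$$U_A(z)\le\frac m{\operatorname{cap}(K)-Cm\delta}\le\frac m{\operatorname{cap}(K)}+C .$$
There is an agent $i$ within $h$ of $z$, and it is a clear follower. As $|\nabla U_A|\lesssim1$ within $\delta/2$ of $z$, we have $U_A(p_i)\le U_A(z)+1$. The function $B_A$ vanishes at all leaders, so Lemmas 2 and 4 prove the first statement.

For the second, put $t=m/\operatorname{cap}(K)$ and take as leaders the set $S$ of agents nearest to the points of $Z_t$. If $|S|<2$, add leaders so that there are two, at least $\delta$ apart. Within $\delta$ of $\hat K$, Lemma 7 gives $e^{-U_S}\lesssim e^{-t}$. Since $\nu\le E(m)$, Lemma 5 proves the claim. ∎

**Remark 2.** Lemma 4 with $B=0$ shows that $\nu$ is an error floor. To reach $\nu\rho^{-o(1)}$ at all clear followers within $\delta$ of $\hat K$, at least $(1-o(1))\operatorname{cap}(K)\log(1/\rho)$ leaders are necessary, and $\operatorname{cap}(K)\log(1/\rho)$ suffice. In Problem 2, this number is $(\frac12+o(1))\operatorname{cap}(K)\log n$. It is attained by distributing the leaders according to $\lambda$.

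## 7. Illustrative Examples

### 7.1 A Small Circular Jammer

Let $\Omega^0$ be the unit disc, let $K$ be the circle $|z|=1/2$, and consider Problem 2. Without attacks, $\operatorname{cap}(K)=1/\log2$. Thus $(1+o(1))\log_4n$ leaders give error $\approx n^{-1/2}$ inside $K$.

Now line $K$ with leaders as in Corollary 1, and jam the disc $|z|\le1/200$. It covers $0.01\%$ of the area inside $K$. Between the two circles,
$$\omega(z)=\frac{\log(200|z|)}{\log100}.$$
At $|z|=1/20$, ten jamming radii from the center, the optimal error rises from $n^{-1/2}$ to $n^{-1/4}$. At $|z|=1/4$, the exponent falls from $0.5$ to about $0.42$.

### 7.2 A Localizability-Maintained Attack

Let the network be an edge-connected piece of the triangular lattice. Let $J$ be a fixed short segment inside $K$, lying strictly between two adjacent rows. The attack blocks $O(\sqrt n)$ links and removes one run of triangles from a single strip.

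Every agent still belongs to a surviving triangle, and these triangles remain connected through common sides. Exact angles and two leaders therefore determine all positions. The attack is localizability-maintained in the sense of [1], where its duration is unrestricted. Nevertheless, Corollary 1 shows that it worsens the optimal error exponent at every location inside the ring of leaders.

## 8. Conclusion

The optimal accuracy of angle-based localization in dense, regularly triangulated planar networks was determined at each clear follower, up to logarithmic factors. One Green function formula covers bounded noise with limited probing and polylogarithmically small Gaussian noise. Harmonic measure gives the loss caused by persistent jamming, and capacity gives the number of leaders required.

The powers of the logarithms were not optimized. The Gaussian estimator is a centralized feasibility problem over a function space, and no complexity bound is claimed for it. A distributed implementation, a single reading per angle at fixed variance, and followers adjacent to the boundary are left for future work.

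## Appendix A. Proof of Lemma 2

Choose a point $z_k$ in each bounded component of $\mathbb C\setminus\Omega$: an endpoint for a slit, and an interior point otherwise. The function $-U_S(z)-\sum_{a\in S}\log|z-a|$ is harmonic on $\Omega$. By the logarithmic conjugation theorem [25], it equals $\operatorname{Re}\phi+\sum_kt_k\log|z-z_k|$ for a holomorphic $\phi$ and real numbers $t_k$.

With $b$ ranging over the slit endpoints, define
$$B_S(z)=e^{\phi(z)}\prod_{a\in S}(z-a)\prod_k(z-z_k)^{\lceil t_k\rceil}\prod_b(z-b)^2 .$$
Then $|B_S|=Pe^{-U_S}$, where
$$P(z)=\prod_k|z-z_k|^{\lceil t_k\rceil-t_k}\prod_b|z-b|^2 .$$
The exponents $\lceil t_k\rceil-t_k$ lie in $[0,1)$, which proves the bounds on $|B_S|$. Cauchy's estimates give the derivative bounds on $\Omega_{\delta/8}$.

Let $r(z)$ be the minimum of $1$ and the distances from $z$ to the slit endpoints. For $a\in\Omega_\delta$, the function $G(\cdot,a)$ vanishes on $\partial\Omega$. Within $\delta/2$ of $\partial\Omega$, it is harmonic and at most $C\log(1/\delta)$. Boundary derivative estimates for harmonic functions, applied at scale $\delta$, give
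$$|\nabla^kG(z,a)|\lesssim r(z)^{1/2-k},\qquad k=1,2,\quad z\in\Omega\setminus\Omega_{\delta/8}. \tag{15}$$
Here each side of a slit is treated separately. Near an endpoint $b$, the coordinate $\sqrt{z-b}$ opens the slit disc into a half-disc. Odd reflection bounds the derivatives in that coordinate, and the chain rule gives (15).

Since $B_S'/B_S=2\partial(\log P-U_S)$ and $|S|\lesssim1$, we have $|B_S'/B_S|\lesssim r^{-1}$ and $|(B_S'/B_S)'|\lesssim r^{-2}$ in this layer. As $|B_S|\le Cr^2$, the bounds on $B_S'$ and $B_S''$ follow. Finally, integrating (15) with $k=1$ from a nearest boundary point gives $U_S\lesssim\operatorname{dist}(\cdot,\partial\Omega)^{1/2}$. ∎

## Appendix B. Proof of Lemma 7

The density of $\lambda$ is $1/(2\pi)$ times the sum of the absolute normal derivatives of $\omega$ on the two sides of $K$. It is smooth. By Hopf's lemma, on each curve it is either everywhere positive or identically zero.

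Cut each curve into consecutive arcs of mass $1/t$ and one remainder of smaller mass. Let $Z_t$ consist of the $\lambda$-midpoints of the full arcs. Then $|Z_t|\le t\operatorname{cap}(K)$, and its points are at least $c/\Lambda$ apart. Thus $S$ is $\delta$-separated.

Write $G(z,a)=G_0(z,a)-\log|z-a|$, and define
$$G_\delta(z,a)=G_0(z,a)-\log\max\{|z-a|,\delta\}.$$
By the maximum principle in $z$, both $G_0$ and $\nabla_aG_0$ are bounded for $a$ near $K$, uniformly in $z\in\Omega$. Hence $|\nabla_aG_\delta|\le C/\max\{|z-a|,\delta\}$. The supremum of $|G_\delta(z,\cdot)|$ and its total variation along $K$ are therefore $O(\log\Lambda)$.

On each full arc, the value at the chosen point differs from $t\int G_\delta\,d\lambda$ over that arc by at most the variation on the arc. Each remainder contributes at most the supremum. Also, $0\le t\int(G-G_\delta)\,d\lambda\le Ct\delta$.

Moving the points by $\delta$ changes the sum of $G_\delta(z,\cdot)$ by $O(1)$. Indeed, the point nearest to $z$ contributes $O(1)$, and each of the other $O(\Lambda)$ points contributes $O(\Lambda\delta)$. With (14), this gives
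$$\sum_{a\in S}G_\delta(z,a)=t\omega(z)+O(\log\Lambda)\qquad\text{for all }z\in\Omega .$$
Since $G\ge G_\delta$, with equality at distance at least $\delta$, both bounds on $U_S$ follow. Taking $z=a\in S$ and using $G_\delta(a,a)\ge0$ gives $U_{S\setminus\{a\}}(a)\le\Lambda+C\log\Lambda$. Hence $S$ is sparse. ∎
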